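\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\oD}{\mathring{\Delta}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}^*}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\begin{document}

\begin{center}
{\large{\bf With four or more goods, aggregate excess demand\\
generically reveals who owns what}}
\end{center}
\begin{center}
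Claude\\
Autonomous unpublished manuscript
\end{center}

\bigbreak

\begin{abstract}
On a compact set of positive prices, any aggregate excess demand for $\ell$ goods can be generated by $\ell$ consumers. We show that on the full open price simplex there is no such bound when $\ell\geq 4$. Take any number $m$ of consumers with strictly positive endowments. For a set of smooth utility profiles which is residual in the compact-open topology, the aggregate excess demand cannot be generated by fewer than $m$ consumers, nor with less of any good. The alternative consumers may be smooth, or have any continuous and strictly monotone preferences. If the endowments are in general position and total resources are held fixed, aggregate excess demand also determines every individual endowment, up to dividing consumers into proportional parts.

For any $\ell\geq2$ we also prove two Sonnenschein-Mantel-Debreu theorems on the open simplex, with smooth consumers. First, the aggregate excess demands form an open set of smooth maps in the Whitney topology, and this set is invariant under changes on compact sets of prices. This answers a question of Castro and Gothen and gives generic finiteness of equilibria, also among critical economies. Second, a smooth function which satisfies Walras' Law, is bounded below, and has each coordinate tending to infinity whenever the corresponding price tends to zero, is the aggregate excess demand of $\ell$ consumers at all positive prices.
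\end{abstract}

\noindent {\em Keywords:} Sonnenschein-Mantel-Debreu, aggregate excess demand, identification, revealed preference, Whitney topology

\vspace{.3cm}

\noindent {\em JEL classification:} C62, D11, D50, D51

\vspace{.5cm}

\section{Introduction}

We show that the aggregate excess demand (AED) of an exchange economy, when known at all positive prices, typically contains a great deal of information about the individuals behind it. Suppose that there are at least four goods and fix strictly positive endowments for $m$ consumers. For a residual set of smooth utility profiles, no economy with fewer consumers, or with less of some good, has the same AED. For endowments in general position, an economy with the same AED and the same total resources must also have the same individual endowments, except that a consumer may be divided into proportional parts. The number $m$ is arbitrary: a function of three relative prices can determine the holdings of a million consumers.

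The theorem of Sonnenschein \cite{Sonnenschein}, Mantel \cite{Mantel} and Debreu \cite{Debreu74} suggests the opposite. It says that on a compact set of positive prices any continuous function satisfying Walras' Law is the AED of $\ell$ consumers, where $\ell$ is the number of goods. Mas-Colell \cite{MC77} adds control of the equilibria outside the compact set, and Chiappori and Ekeland \cite{CE} give a differentiable treatment. McFadden {\em et al.}\ \cite{MMMR} and Wong \cite{Wong} obtain decompositions on larger sets of prices by admitting wider classes of preferences. The restrictions found by Geanakoplos and Polemarchakis \cite{GP} require fewer consumers than goods. Those of Brown and Matzkin \cite{BM} and Chiappori {\em et al.}\ \cite{CEKP} require individual endowments to vary and to be observed. In our setting endowments are fixed and unobserved.

Our starting point is the work of Castro and Gothen \cite{CG}, who carry the finiteness results of Castro {\em et al.}\ \cite{CDG} over to the open price simplex. On this domain AEDs are subject to constraints, as Balasko \cite{Balasko} had observed, and the classical theorem is not available. The genericity results of \cite{CG} therefore apply only to sets of AEDs which are known to be open in the Whitney topology. Castro and Gothen build such a set from Cobb-Douglas consumers. They ask whether the set of all AEDs is open, and propose this as the natural form of the Sonnenschein-Mantel-Debreu theorem on the open simplex.

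We answer their question affirmatively, for smooth maps and any number of goods. Theorem~\ref{thm:open} shows more: a smooth function satisfying Walras' Law is an AED as soon as it is Whitney close to one outside some compact set. It follows that finiteness of equilibria holds on an open and dense subset of all economies, and of all critical economies. We also show, in Theorem~\ref{thm:global}, that Debreu's $\ell$ consumers suffice at all positive prices, and can be taken smooth, if the function is smooth and bounded below and the excess demand for each good tends to infinity whenever its price tends to zero.

Together these results locate the information in an AED. It lies where several prices tend to zero at once and aggregate demand for one of the cheap goods stays bounded. Suppose that two goods are nearly free and that the economy demands a large amount of the first only. Then every consumer whose wealth is not negligible must do likewise. One aggregate observation thus gives a revealed preference inequality for all of these consumers. We combine such inequalities to obtain $m$ prices at each of which all individual trades are nearly parallel to the aggregate trade. The aggregate trades at any two of these prices violate the weak axiom, so nobody can account for a share of more than one of them. This is how the $m$ consumers are told apart.

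The next section fixes the model and describes consumers by their expenditure functions. Section~\ref{sec:decomposing} proves the two decomposition theorems and the result on finiteness. Section~\ref{sec:recovering} proves the main theorem, independently of Section~\ref{sec:decomposing}. The last section discusses the limits of the results.

\section{Preliminaries and expenditure functions}
\label{sec:preliminaries}

There are $\ell\geq2$ goods and smooth means $C^\infty$. We write $X=\R^\ell_{++}$ and $\one=(1,\dots,1)$, and $\bfe_k$ is the $k$th unit vector. Let $\oD=\{p\in X: p\cdot\one=1\}$ be the open price simplex, $\partial\Delta$ its boundary and $T=\one^\perp$ its tangent space. Functions on $\oD$ are extended to $X$ by homogeneity, of degree zero unless we say otherwise.

Let $\cW$ be the space of smooth maps $z:\oD\to\R^\ell$ with $p\cdot z(p)=0$. As in \cite{CG}, orthogonal projection onto $T$ identifies $\cW$ with $C^\infty(\oD,\R^{\ell-1})$. A basic neighbourhood of $z$ in the $C^0$ Whitney topology consists of the $z'$ with $\norm{z'-z}<\delta$, where $\delta$ is a positive continuous function. The $C^d$ Whitney topologies, $1\leq d\leq\infty$, bound derivatives in the same way and are finer.

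We say that a statement holds for {\em small} $\sigma$ if it holds for every positive smooth function $\sigma$ which is bounded, together with its first and second derivatives, by a suitable positive continuous function. Such $\sigma$ always exist: add up a locally finite, compactly supported partition of unity with small enough positive coefficients.

\begin{definition}
Let $\cU$ be the set of smooth functions $u:X\to\R$ such that
\begin{enumerate}
\item[(U1)] $Du(x)\gg0$ for all $x$;
\item[(U2)] $D^2u(x)$ is negative definite on $Du(x)^\perp$ for all $x$;
\item[(U3)] $\{x\in X:u(x)\geq c\}$ is closed in $\R^\ell$ for all $c\in u(X)$.
\end{enumerate}
A {\em consumer} is a pair $(u,\omega)$ with $u\in\cU$ and $\omega\in\R^\ell_+\setminus\{0\}$. An {\em economy} is a finite family of consumers with strictly positive total endowment. The set of AEDs of economies is $\cZ\subset\cW$.
\end{definition}

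These are the usual smooth consumers, and we recall some standard facts about them; see Mas-Colell \cite{MC85}. Demand at $p$ is the unique $x\in X$ with $p\cdot x=p\cdot\omega$ and $Du(x)$ proportional to $p$. The excess demand $y(p)=x-\omega$ is smooth. Composing $u$ with a function of positive derivative changes nothing, so the range of $u$ can be any open interval. On a given compact subset of $X$ the Hessian of $-\exp(-\Lambda u)$ is negative definite for all large $\Lambda$. Finally, for a constant $\lambda>0$,
\begin{equation}
\label{eq:homothety}
\text{$\lambda y$ is the excess demand of the consumer $(u(\cdot/\lambda),\lambda\omega)$.}
\end{equation}

When we rule out alternative explanations of an AED, we allow a much larger class of agents.

\begin{definition}
A {\em trader} is a pair $(y,\omega)$, where $\omega\in\R^\ell_+\setminus\{0\}$ and $y:\oD\to\R^\ell$ is any function such that
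\begin{enumerate}
\item[(T1)] $p\cdot y(p)=0$ and $y(p)\geq-\omega$ for all $p$;
\item[(T2)] $p\cdot y(q)<0$ implies $q\cdot y(p)\geq0$;
\item[(T3)] $\norm{y(p^n)}\to\infty$ whenever $p^n\to\bar p\in\partial\Delta$ and $\bar p\cdot\omega>0$.
\end{enumerate}
\end{definition}

Every consumer is a trader. Indeed, (T2) follows from the weak axiom of revealed preference. If (T3) failed, demand would converge along a subsequence to some $\bar x$. A fixed bundle in $X$ is affordable for all large $n$, so $\bar x\in X$ by (U3). Then $Du(\bar x)$ is proportional to $\bar p$, against (U1). In particular every AED is proper and bounded below.

Any selection from the excess demand of a continuous and strictly monotone preference on $\R^\ell_+$, convex or not, is also a trader. In this case $\bar x$ would be optimal at $\bar p$, which is impossible when a good is free.

We construct consumers by duality. Let $I$ be an open interval and let $e:\oD\times I\to\R$ be smooth. Extend $e(p,c)$ by homogeneity of degree one in $p$ and put $h=D_pe$, so that $e=p\cdot h$. We call $e$ an {\em expenditure function} if
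\begin{enumerate}
\item[(E1)] $h\gg0$, $\partial_ce>0$ and $D_p^2e$ is negative definite on $T$;
\item[(E2)] for each $c$, $\norm{h(p,c)}\to\infty$ as $p\to\partial\Delta$;
\item[(E3)] for each $p$, $e(p,c)\to\infty$ as $c\to\sup I$;
\item[(E4)] for each $p$, $e(p,c)\to0$ as $c\to\inf I$.
\end{enumerate}
For $u\in\cU$ the function $e(p,c)=\min\{p\cdot x:u(x)\geq c\}$ has these properties on $I=u(X)$. Here (E2) is proved like (T3) and the rest is standard. The converse is also classical in substance. We prove it because we need the exact boundary condition (U3).

\begin{proposition}
\label{prop:duality}
Let $e$ be an expenditure function and $\omega\in\R^\ell_+\setminus\{0\}$. Define the indirect utility $V$ by $e(p,V(p))=p\cdot\omega$. Then $y(p)=h(p,V(p))-\omega$ is the excess demand of a consumer with endowment $\omega$.
\end{proposition}

\begin{proof}
Fix $x\in\R^\ell$ and $c\in I$. The function $\psi(p)=p\cdot x-e(p,c)$ is strictly convex on $\oD$. It is bounded because $0<e(p,c)\leq e(\one,c)$. For $\eta>0$ the minimiser of $\psi-\eta\sum_k\log p_k$ satisfies
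\[
x-h(p,c)-\eta\,(1/p_1,\dots,1/p_\ell)=(\psi(p)-\eta\ell)\one .
\]
Hence $h$ is bounded along these minimisers as $\eta\to0$. By (E2) they accumulate at a point of $\oD$, and this is a critical point of $\psi$. So $\psi$ has a unique and nondegenerate minimiser $p$. The minimum value $\tau(x,c)$ is smooth, and
\[
x=h(p,c)+\tau\one,\qquad D_x\tau=p,\qquad \partial_c\tau=-\partial_ce(p,c)<0 .
\]
For $x\in X$, conditions (E3) and (E4) show that $\tau(x,\cdot)$ changes sign. The equation $\tau(x,u(x))=0$ therefore defines a smooth function $u$ on $X$. Every point of $X$ has the form $h(p,c)$, and
\[
u(h(p,c))=c,\qquad Du(h(p,c))=p/\partial_ce(p,c).
\]
This gives (U1). Since $\tau(x,c)\geq0$ implies $x\in X$, we have $\{u\geq c\}=\{x\in\R^\ell:\tau(x,c)\geq0\}$, which gives (U3). As $v$ ranges over $T\setminus\{0\}$, the vector $w=D_p^2e\,v$ ranges over $p^\perp\setminus\{0\}$. Differentiating the formula for $Du$ along $v$ gives $w\cdot D^2u\,w=v\cdot w/\partial_ce<0$, which is (U2). Finally, $h(p,V(p))$ satisfies the budget equation and the first order condition at $p$.
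\end{proof}

\section{Decomposing up to the boundary}
\label{sec:decomposing}

Debreu \cite{Debreu74} multiplies individual excess demands by positive functions of prices, an operation which preserves revealed preference; see also \cite[Theorem~3.1]{CG}. We need this operation to yield a smooth consumer on the whole of $\oD$, and we need multipliers which may tend to zero at the boundary.

\begin{lemma}
\label{lem:scaling}
Let $e$, $\omega$, $V$ and $y$ be as in Proposition~\ref{prop:duality}. Let $\alpha:I\to(0,1)$ be smooth and suppose that, for each $p$, the function $\alpha(c)(e(p,c)-p\cdot\omega)$ has positive derivative in $c$ and tends to infinity as $c\to\sup I$. If $\mu$ is smooth and $\alpha(V(p))<\mu(p)<1$ on $\oD$, then $\mu y$ is the excess demand of a consumer with endowment $\omega$.
\end{lemma}

\begin{proof}
Put $e^0=\alpha e+(1-\alpha)\,p\cdot\omega$ and $e^1=e$. Both satisfy (E1) and (E3), and both have $p$-gradient at least $\alpha h$. Define positive functions of $p$ by
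\[
\theta_1=\frac{\mu-\alpha(V)}{1-\alpha(V)},\qquad\theta_0=1-\theta_1 .
\]
For $\sigma>0$ on $\oD\times I$, extended with degree one in $p$, let
\[
\tilde e=-\sigma\log\big(\theta_0\exp(-e^0/\sigma)+\theta_1\exp(-e^1/\sigma)\big).
\]
We claim that $\tilde e$ is an expenditure function for small $\sigma$. Write $\tilde e=S(a^0,a^1,\sigma)$, where $a^i=e^i-\sigma\log\theta_i$ and
\[
S(a^0,a^1,\sigma)=-\sigma\log\big(\exp(-a^0/\sigma)+\exp(-a^1/\sigma)\big).
\]
The function $S$ is concave at $\sigma=1$ and homogeneous of degree one, so it is jointly concave. Its partial derivatives $S_0,S_1$ are positive with sum one, and $S_\sigma=\sum_iS_i\log S_i\in[-\log2,0]$. With $D$ denoting the derivative in $(p,c)$, we obtain
\begin{align}
D\tilde e&=\sum_iS_i\,De^i+\Big[S_\sigma D\sigma-\sum_iS_i\,D(\sigma\log\theta_i)\Big],\label{eq:first}\\
D_p^2\tilde e&\leq\sum_iS_i\,D_p^2e^i+\Big[S_\sigma D_p^2\sigma-\sum_iS_i\,D_p^2(\sigma\log\theta_i)\Big],\notag
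\end{align}
the second line being an inequality of quadratic forms. The coefficients $S_i$ and $S_\sigma$ are bounded independently of $\sigma$. So for small $\sigma$ the brackets are smaller than any prescribed positive continuous function. Then (E1) holds, and $D_p\tilde e\geq\alpha h/2$, which gives (E2). For small $\sigma$ we also have $\min(e^0,e^1)\leq\tilde e\leq a^1\leq2e$, which gives (E3) and (E4).

At $c=V(p)$ we have $e^0=e^1=\tilde e=p\cdot\omega$ and $S_i=\theta_i$. The bracket in \eqref{eq:first} reduces there to $-\sigma D(\theta_0+\theta_1)=0$. Hence
\[
D_p\tilde e(p,V(p))-\omega=(\theta_0\alpha(V)+\theta_1)\,y=\mu y,
\]
and Proposition~\ref{prop:duality} applies.
\end{proof}

Taking $\alpha$ constant and using \eqref{eq:homothety} gives the following.

\begin{corollary}
\label{cor:scaling}
Let $y$ be the excess demand of a consumer and let $\mu$ be smooth, with values in a compact subset of $(0,\infty)$. Then $\mu y$ is the excess demand of a consumer whose endowment is a positive multiple of the original one.
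\end{corollary}

The hypothesis of our first theorem is the boundary condition of \cite[Proposition~2.1(b)]{CG}, now required along all sequences of prices. The Cobb-Douglas class of \cite[Theorem~3.3]{CG} satisfies it. As in \cite{Debreu74,MMMR}, the proof assigns one good to each consumer.

\begin{theorem}
\label{thm:global}
Let $z\in\cW$ be bounded below. Suppose that $z_k(p^n)\to\infty$ for every good $k$ and every sequence in $\oD$ with $p^n_k\to0$. Then $z$ is, on all of $\oD$, the AED of $\ell$ consumers with equal and strictly positive endowments.
\end{theorem}

\begin{proof}
By \eqref{eq:homothety} we may assume that $x=z+\one\geq\frac34\one$. Note that $p\cdot x(p)=1$ on $\oD$. Choose numbers $s_1\geq4$ and $s_{n+1}\geq4s_n$ such that $x_k(p)\geq n$ whenever $p_k\leq1/s_n$, and put
\[
\beta(s)=\frac18\sum_{n\geq1}\big(1-\exp(-s/s_n)\big),\qquad s\geq0 .
\]
This function is smooth, concave and unbounded, with $\beta(0)=0$, $0<\beta'<1$ and $\beta(s)\leq\sqrt s$. At $s=1/p_k$ at most $x_k(p)$ of the terms have $s_n\leq s$, and the others add up to at most $4/3$. Therefore
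\begin{equation}
\label{eq:beta}
\beta(1/p_k)\leq\tfrac18\big(x_k(p)+\tfrac43\big)<\tfrac12x_k(p).
\end{equation}

Let $f(t)=\int_0^t\beta(1/r)\,dr$ and $F(p)=\frac1{12\ell}\sum_jf(p_j)$ on $\oD$, and extend $F$ with degree one. Since $f''<0$, the Hessian of $F$ is negative definite on $T$. On $\oD$,
\[
\partial_kF=\frac1{12\ell}\Big(\beta(1/p_k)+\sum_j\big(f(p_j)-p_jf'(p_j)\big)\Big),
\]
and each term of the last sum lies in $[0,2]$. Hence $\norm{DF}\to\infty$ at $\partial\Delta$. By \eqref{eq:beta} we also have $0\ll DF\leq x/2$, and so $F\leq1/2$ on $\oD$.

Take a smooth nondecreasing function $a:(0,\infty)\to(0,1]$ which tends to zero at $0$ and equals one on $[1/2,\infty)$. Then
\[
e^k(p,c)=c\,p_k+a(c)F(p),\qquad c\in(0,\infty),
\]
is an expenditure function. For the endowment $\one$ its indirect utility and excess demand are
\[
V_k=(1-F)/p_k\geq1/2,\qquad y^k=V_k\bfe_k+DF-\one .
\]
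The positive functions $\mu_k=(x_k-\partial_kF)/V_k$ satisfy
\[
\sum_k\mu_k=\frac{p\cdot(x-DF)}{1-F}=1,\qquad
\sum_k\mu_ky^k=(x-DF)+DF-\one=z .
\]
It remains to apply Lemma~\ref{lem:scaling} to each $\mu_ky^k$. The function $\alpha(c)=\beta(c)/c$ is nonincreasing, with values in $(0,1)$. Thus
\[
\alpha(c)(e^k-1)=\beta(c)p_k-\alpha(c)(1-a(c)F)
\]
has positive derivative in $c$ and tends to infinity. By \eqref{eq:beta},
$\beta(V_k)\leq\beta(1/p_k)<x_k-\partial_kF$, so $\alpha(V_k)<\mu_k<1$ as required.
\end{proof}

With two goods, every AED satisfies the hypotheses of Theorem~\ref{thm:global}, by properness and Walras' Law. In that case the theorem characterises $\cZ$. With more goods an AED need not satisfy them, and to prove openness we must work with whatever consumers the economy has. We first show that a single consumer can be divided into several who absorb any small perturbation.

\begin{lemma}
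\label{lem:splitting}
Let $y$ be the excess demand of a consumer. There is a continuous $\delta:\oD\to(0,\infty)$ such that, for every $w\in\cW$ with $\norm w<\delta$, the function $y+w$ is the sum of the excess demands of $\ell+1$ consumers.
\end{lemma}

\begin{proof}
Let $e$ and $V$ belong to the consumer, with $I=\R$. Let $\chi:\R\to\R$ be smooth, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For $\sigma:\oD\to(0,1)$ put $\phi_0=-\sigma$ and $\phi_k=\sigma p_k$ on $\oD$, for $1\leq k\leq\ell$. Extend these functions with degree zero and define
\[
e^k(p,c)=e\big(p,\,c-\phi_k(p)\chi(c-V(p))\big),\qquad 0\leq k\leq\ell .
\]
This differs from $e$ only where $|c-V(p)|\leq2$, a set whose part over any compact set of prices is compact. So for small $\sigma$ each $e^k$ satisfies (E1) and $D_pe^k\geq h/2$, and is therefore an expenditure function. With the same endowment, its indirect utility is $V+\phi_k$ and its excess demand is
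\[
y^k=y-\partial_ce(p,V(p))\,D\phi_k .
\]
Since $\sum_{k=0}^\ell\phi_k=0$, the mean of the $y^k$ is $y$. The map $p\mapsto\sigma(p)p$ on $\oD$ has a smooth left inverse and so is an immersion. Hence the gradients $D\phi_k(p)$ span $p^\perp$, and so do the vectors $y^k(p)$.

Write $w=\sum_k\nu_ky^k$, taking at each $p$ the coefficient vector of least norm. It is obtained from $w(p)$ by a linear map which depends smoothly on $p$. So we can choose $\delta$ such that $\norm w<\delta$ implies $|\nu_k|<1/(2\ell+2)$. Corollary~\ref{cor:scaling} then applies to each term of $y+w=\sum_k(\frac1{\ell+1}+\nu_k)y^k$.
\end{proof}

For large perturbations on compact sets we use the Cobb-Douglas excess demands of \cite[Theorem~3.3]{CG}, with equal exponents:
\[
g^k(p)=\frac{p_k}{\ell}\Big(\frac1{p_1},\dots,\frac1{p_\ell}\Big)-\bfe_k .
\]
A direct calculation gives
\begin{equation}
\label{eq:CD}
\sum_k\big(L/p_k-w_k\big)\,g^k(p)=w\qquad\text{for all $w\in p^\perp$ and $L\in\R$.}
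\end{equation}

\begin{lemma}
\label{lem:grafting}
Let $y$ be the excess demand of a consumer $(u,\omega)$ with $\omega_k>0$, and let $P\subset\oD$ be compact. There is a consumer whose excess demand equals $\omega_kg^k$ on $P$ and equals $y$ outside a compact subset of $\oD$.
\end{lemma}

\begin{proof}
Assume that $u(X)=(-\infty,0)$. Put $\omega'=\omega-\omega_k\bfe_k$ and $A=\{\omega+\omega_kg^k(p):p\in P\}$. The coordinates of the points of $A-\omega'$ lie in a compact interval of $(0,\infty)$. Choose a smooth $f:\R\to\R$ with $f''<0$, $\inf f'>0$ and $f'(t)=1/t$ on this interval, and let $v(x)=\sum_jf(x_j-\omega'_j)$. For $p\in P$, the gradient of $v$ at $\omega+\omega_kg^k(p)$ is proportional to $p$. After subtracting a constant we have $v<u-1$ on $A$.

The set $B=\{x\in X:v(x)\leq u(x)+1\}$ is bounded and is a closed subset of $\{u\geq v(0)-1\}$. By (U3) it is compact. Take $\Lambda\geq1$ such that $\phi=-\exp(-\Lambda u)$ and $\psi=-\exp(-\Lambda v)$ have negative definite Hessians on $B$. Since $u<0$, we have $\phi-\psi>1/2$ on $A$ and $\psi-\phi>1/2$ outside $B$. Let $\rho$ be smooth and convex with $\rho(t)=|t|$ for $|t|\geq1/2$, and put
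\[
\tilde u=\tfrac12\big(\phi+\psi-\rho(\phi-\psi)\big).
\]
Then $\tilde u=\psi$ near $A$ and $\tilde u=\phi$ outside $B$. The gradient of $\tilde u$ is a convex combination of those of $\phi$ and $\psi$, its Hessian is negative definite on $B$, and $\tilde u\leq\phi$. Hence $\tilde u\in\cU$. By the first order conditions, the excess demand of $(\tilde u,\omega)$ is $\omega_kg^k$ on $P$. It equals $y$ except possibly at prices proportional to a vector of the compact set $Du(B)$.
\end{proof}

\begin{theorem}
\label{thm:open}
Let $z$ be the AED of an economy with $m$ consumers. There is a continuous $\delta:\oD\to(0,\infty)$ such that every $z'\in\cW$ with $\norm{z'-z}<\delta$ outside some compact subset of $\oD$ is the AED of an economy with $m+2\ell+1$ consumers. In particular, $\cZ$ is open in $\cW$, and hence in the space of smooth proper maps, in the $C^d$ Whitney topology for every $0\leq d\leq\infty$.
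\end{theorem}

\begin{proof}
Write $z=\sum_{i=1}^my^i$, with endowments $\omega^i$. Let $2\delta$ be the function which Lemma~\ref{lem:splitting} provides for $y^1/2$. Using a cutoff function, write $z'-z=w^0+w^1$ in $\cW$, where $w^0$ has compact support and $\norm{w^1}<\delta$ everywhere. Let $\chi\geq0$ be smooth, with compact support $P\subset\oD$, and equal to one on the support of $w^0$.

For each good $k$ choose a consumer $i(k)$ with $\omega^{i(k)}_k>0$. Let $\tilde y^k$ be obtained from $y^{i(k)}$ by Lemma~\ref{lem:grafting}. For a large constant $L$ the functions $\nu_k=(L\chi/p_k-w^0_k)/\omega_k^{i(k)}$ are nonnegative and supported in $P$. By \eqref{eq:CD}, $\sum_k\nu_k\tilde y^k=w^0$. Hence, for any $\eta>0$,
\begin{align*}
z'={}&\sum_k(\eta+\nu_k)\tilde y^k
+\Big[\tfrac12y^1+w^1+\eta\sum_k\big(y^{i(k)}-\tilde y^k\big)\Big]\\
&+\Big[z-\tfrac12y^1-\eta\sum_ky^{i(k)}\Big].
\end{align*}
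The first sum is generated by $\ell$ consumers, by Corollary~\ref{cor:scaling}. The functions $y^{i(k)}-\tilde y^k$ have compact support, so for $\eta$ close to zero the first bracket is generated by $\ell+1$ consumers, by Lemma~\ref{lem:splitting}. For $\eta<1/(2\ell)$ the second bracket is a combination of $y^1,\dots,y^m$ with positive constant coefficients. By \eqref{eq:homothety} it is the AED of an economy with $m$ consumers.
\end{proof}

An AED, viewed as a map into $\R^{\ell-1}$, is {\em critical} if its Jacobian is singular at some zero. As anticipated in \cite{CG}, openness yields generic finiteness of equilibria. We give a direct argument, which uses Sard's theorem in the manner of Debreu \cite{Debreu70}.

\begin{corollary}
\label{cor:finite}
In the $C^d$ Whitney topology, $2\leq d\leq\infty$, both $\cZ$ and its subspace of critical AEDs have an open and dense subset on which the number of equilibria is finite.
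\end{corollary}

\begin{proof}
Call a zero of $z$ a fold if the kernel of $Dz$ is spanned by one vector $v\neq0$ and $D^2z(v,v)$ is not in the image of $Dz$. Regular zeros and folds are isolated. So if $z\in\cZ$ has only such zeros then, being proper, it has finitely many. This is an open condition on $2$-jets and thus defines a Whitney open set.

For density we use perturbations with compact support, which stay in $\cZ$ by Theorem~\ref{thm:open}. Let $\chi$ have compact support and equal one near the zeros of $z$. If $v$ is a regular value of $z$ close to $0$, all zeros of $z-\chi v$ are regular. To stay among critical AEDs, first perturb the $2$-jet of $z$ at a singular zero $p^0$ so that $p^0$ becomes a fold. The other zeros then form a compact set. Treat them as before, with $\chi$ vanishing near $p^0$.
\end{proof}

\section{Recovering the consumers}
\label{sec:recovering}

We give $\cU$ the compact-open topology, that of uniform convergence of all derivatives on compact subsets of $X$. Conditions (U1) and (U2) are countable intersections of open conditions. So is (U3), given (U1): it says that for every good $k$ and integer $n\geq1$ there is $t>0$ with $u(n\one+(t-n)\bfe_k)<u(\one/n)$. Thus $\cU^m$ is a $G_\delta$ subset of a Fr\'echet space, and its residual subsets are dense.

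Endowments $\omega^1,\dots,\omega^m\in X$ are in {\em general position} if
\[
\frac{\omega^i_k}{\omega^i_{k'}}\cdot\frac{\omega^{i'}_{k'}}{\omega^{i'}_{k''}}\cdot\frac{\omega^{i''}_{k''}}{\omega^{i''}_k}\neq1
\]
whenever the goods $k,k',k''$ are distinct and the consumers $i,i',i''$ are not all the same. This excludes finitely many hyperplanes in the logarithms of the endowments.

\begin{theorem}
\label{thm:main}
Let $\ell\geq4$, $m\geq1$ and $\omega=(\omega^1,\dots,\omega^m)\in X^m$. There is a residual set $\cR(\omega)\subset\cU^m$ with the following property. Let $z$ be the AED of an economy with endowments $\omega$ and utilities in $\cR(\omega)$. Let $(\tilde y^r,\tilde\omega^r)$, $r=1,\dots,\tilde m$, be any traders with $\sum_r\tilde y^r=z$, or merely with $\sum_r\tilde y^r(p)-z(p)\to0$ as $p\to\partial\Delta$. Then:
\begin{enumerate}
\item[(a)] $\tilde m\geq m$.
\item[(b)] $\sum_r\tilde\omega^r\geq\sum_j\omega^j$.
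\item[(c)] If equality holds in {\rm(b)} and $\omega$ is in general position, the traders can be partitioned into groups $G_1,\dots,G_m$ such that
\[
\tilde\omega^r=\lambda_r\omega^j\quad\text{for }r\in G_j,\qquad\text{where }\lambda_r>0\text{ and }\sum_{r\in G_j}\lambda_r=1 .
\]
If moreover $\tilde m=m$, the $\tilde\omega^r$ are a permutation of the $\omega^j$.
\end{enumerate}
\end{theorem}

Part (c) cannot be improved. By \eqref{eq:homothety}, every division of the endowments into proportional parts is compatible with the same AED.

We begin by showing that a small change of utility can produce almost any consistent finite list of large demands. We use the following observation. Suppose that functions in $\cU$ converge locally uniformly to a function which has a strict local maximum at $x\in X$ on a budget hyperplane. Then they have local maxima on that hyperplane converging to $x$, and by the first order conditions these are their demands. In particular, demand at given prices and wealth is continuous on $\cU$.

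Call a finite list of observations $(p^t,x^t)\in X\times X$ {\em acyclic} if it can be ordered so that $p^s\cdot x^t>p^s\cdot x^s$ whenever $s<t$. Such a list satisfies the strong axiom of revealed preference. By the theorem of Matzkin and Richter \cite{MR}, which sharpens that of Afriat \cite{Afriat}, there is then a continuous, strictly concave and strictly increasing function whose unique maximiser on $\{x\geq0:p^t\cdot x\leq p^t\cdot x^t\}$ is $x^t$, for each $t$. The smoothing by convolution below follows Chiappori and Rochet \cite{CR}.

\begin{lemma}
\label{lem:insertion}
Let $N\subset\cU$ be open and nonempty. There is $R>0$ such that, for every acyclic list with all $\norm{x^t}\geq R$, the set $N$ contains utility functions whose demands at prices $p^t$ and wealth $p^t\cdot x^t$ are arbitrarily close to $x^t$ for all $t$.
\end{lemma}

\begin{proof}
Take $u\in N$ and a basic neighbourhood of $u$ inside $N$, defined by a compact set $Q_0$. Let $Q\subset X$ be compact and convex, with $Q_0$ in its interior. Choose $\Lambda$ such that $\phi=-\exp(-\Lambda u)$ is concave on $Q$. The function
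\[
\bar\phi(x)=\min_{q\in Q}\big[\phi(q)+D\phi(q)\cdot(x-q)\big]
\]
is concave and increasing, and equals $\phi<0$ on $Q$. As $D\phi(Q)$ is a compact subset of $X$, there is $R$ such that $\bar\phi(x)>1$ for all $x\in X$ with $\norm x\geq R$.

Given the list, let $v$ be the function of Matzkin and Richter. After an increasing affine transformation, $0<v<1$ on $Q$ and at every $x^t$. Then $f=\min(\bar\phi,v)$ is concave and increasing. It equals $\phi$ on $Q$ and equals $v$ near each $x^t$. Let $\rho$ be a smooth probability density with compact support in $X$, and put
\[
f_\eta(x)=\int f(x+\eta s)\rho(s)\,ds+\eta\sum_k\log x_k,\qquad\eta>0 .
\]
This function has positive gradient and negative definite Hessian, and tends to $-\infty$ at every boundary point of $X$. So $f_\eta\in\cU$. As $\eta\to0$ it converges to $f$ locally uniformly, and hence its demands converge to the $x^t$. On $Q_0$ it converges to $\phi$ with all derivatives. Choose a smooth $\psi:\R\to\R$ with $\psi'>0$ and $\psi\circ\phi=u$ on $Q$. Then $\psi\circ f_\eta$ has the same demands as $f_\eta$, and lies in $N$ for $\eta$ close to zero.
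\end{proof}

Next we describe the prices at which the consumers will be told apart. Goods $1$ and $\ell$ will be nearly free. Call an array $w=(w^j_k)$, with $1\leq j\leq m$ and $2\leq k\leq\ell-1$, {\em admissible} if $0<w^j_k<\omega^j_k$ and the ratios $t_j=w^j_3/w^j_2$ are such that, for each $i$, the $m$ numbers $|t_i-t_j|$ are distinct. We think of $w^j_k$ as the amount of good $k$ sold by consumer $j$. Admissible arrays come arbitrarily close to $(\omega^j_k)$.

For an admissible array define vectors in $\R^{\ell-1}$ by
\[
\xi^j=\big(w_2^jt_j^2,\,-w^j_2,\dots,-w^j_{\ell-1}\big),\qquad
a^j=\big(-1,\,t_j^2,\,-2t_j,\,0,\dots,0\big).
\]
This is where we need $\ell\geq4$. We have
\begin{equation}
\label{eq:square}
a^j\cdot\xi^i=-w_2^i\,(t_i-t_j)^2 .
\end{equation}
The affine space $\{b\in\R^{\ell-1}:b_1=1,\ b\cdot\xi^j=0\}$ has dimension $\ell-3$ and contains $-a^j$. The coordinate $b_2$ is not constant on it. Choose in it a set $B_j$ of $\ell-2$ affinely independent points, so close to $-a^j$ that $b\cdot\xi^i>0$ for $i\neq j$. Do this in such a way that the points of $B=\bigcup_jB_j$ have distinct second coordinates. Then
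\begin{gather}
(b-a^j)_1=2\quad\text{and}\quad(b-a^j)\cdot\xi^i\geq0\qquad\text{for all $b\in B$ and all $i,j$},\label{eq:above}\\
\text{the vectors $b-a^j$, $b\in B_j$, form a basis of $(\xi^j)^\perp$.}\label{eq:basis}
\end{gather}

Given an integer $K\geq1$ and $\epsilon>0$, associate to $a\in\R^{\ell-1}$ and $y\in\R^\ell$ the vectors
\begin{align*}
p(a)&=\big(\epsilon+\epsilon^2a_1/K,\ 1+\epsilon^2a_2,\ \dots,\ 1+\epsilon^2a_{\ell-1},\ \epsilon\big),\\
\hat y&=\big(y_1/K,\ y_2,\dots,y_{\ell-1}\big).
\end{align*}
We only consider $\epsilon$ for which all $p(a^j)$ and $p(b)$, $b\in B$, are strictly positive. These prices tend to $(0,1,\dots,1,0)$ as $\epsilon\to0$. A trade $y$ with $p(a)\cdot y=0$ is determined by $\hat y$, which can be chosen freely, and it satisfies
\begin{equation}
\label{eq:value}
p(a')\cdot y=\epsilon^2\,(a'-a)\cdot\hat y\qquad\text{for all }a'.
\end{equation}
Let $\cO(w,K,n)\subset\cU^m$ be the set of profiles whose AED $z$, for the endowments $\omega$, satisfies for some $\epsilon<1/n$ the inequalities
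\begin{equation}
\label{eq:signature}
\begin{aligned}
\norm{\hat z(p(a^j))-\xi^j}&<1/n&&\text{for all }j,\\
|z_k(p(b))|&<1&&\text{for all }b\in B\text{ and }k\neq1 .
\end{aligned}
\end{equation}

\begin{lemma}
\label{lem:dense}
For every admissible $w$ and all integers $K,n\geq1$, the set $\cO(w,K,n)$ is open and dense in $\cU^m$.
\end{lemma}

\begin{proof}
Openness follows from the continuity of demand in utility. For density, take nonempty open sets $N_1,\dots,N_m\subset\cU$ and a number $R$ for which Lemma~\ref{lem:insertion} holds in all of them. Let $\eta\in(0,1)$ and $\zeta^i=\xi^i+\eta\bfe_1$. We prescribe for consumer $i$ the trades of value zero given by
\[
\hat y=
\begin{cases}
\zeta^i&\text{at }p(a^i),\\
\eta\,\zeta^i&\text{at }p(a^j),\ j\neq i,\\
(R/K,\,-\epsilon R,\,0,\dots,0)&\text{at }p(b),\ b\in B.
\end{cases}
\]
At $p(a^j)$ the sum over $i$ of these vectors is $\xi^j+O(\eta)$, independently of $\epsilon$. Fix $\eta$ so that the first line of \eqref{eq:signature} holds for the prescribed trades, and then let $\epsilon\to0$.

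At $p(b)$ we have $y_1=R$ and $y_k=O(\epsilon)$ for all $k\neq1$, because the budget equation gives $y_\ell=R(\epsilon^2b_2-\epsilon b_1/K)$. At $p(a^j)$ we have $y_1>0$ and $-\omega^i_k<y_k<0$ for $2\leq k\leq\ell-1$. These coordinates do not depend on $\epsilon$, so the budget equation gives $y_\ell\to\infty$. Thus, for $\epsilon$ close to zero, the second line of \eqref{eq:signature} holds as well, and every prescribed bundle $\omega^i+y$ lies in $X$ and has norm at least $R$.

Order the observations of consumer $i$ as follows. First list the points $b\in B$ by increasing $b_2$. Then list the points $a^j$ by decreasing $a^j\cdot\zeta^i$; these numbers are distinct by \eqref{eq:square} and admissibility. By \eqref{eq:above} we have $(b-a^j)\cdot\zeta^i\geq2\eta>0$. So \eqref{eq:value} shows that each trade has positive value at all earlier prices, and the list is acyclic. Lemma~\ref{lem:insertion} gives utilities in $N_1,\dots,N_m$ whose trades are close enough to the prescribed ones for the strict inequalities \eqref{eq:signature} to hold.
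\end{proof}

The next lemma is the heart of the argument. It uses nothing about the true economy except \eqref{eq:signature}.

\begin{lemma}
\label{lem:shares}
Let $w$ be admissible and let $z$ be the AED of a profile in $\bigcap_{K,n}\cO(w,K,n)$. Let $(\tilde y^r,\tilde\omega^r)$ be finitely many traders with $\sum_r\tilde y^r-z\to0$ at $\partial\Delta$. Then there is a nonnegative matrix $(\lambda_{rj})$, with all column sums equal to one and at most one nonzero entry in each row, such that
\[
\tilde\omega^r_k\geq\sum_j\lambda_{rj}w^j_k\qquad\text{for all $r$ and $2\leq k\leq\ell-1$.}
\]
\end{lemma}

\begin{proof}
Fix $K$ and let $\epsilon\to0$ along a sequence whose $n$th term satisfies \eqref{eq:signature}. Write $\hat y^r(a)$ for the vector $\hat y$ associated to $y=\tilde y^r(p(a))$. The vectors $\hat y^r(a^j)$ are bounded below, by (T1), and their sum over $r$ tends to $\xi^j$. Passing to a subsequence, they converge to vectors $\xi^{rj}_K$ with $\sum_r\xi^{rj}_K=\xi^j$.

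Suppose first that trader $r$ owns some of the goods $2,\dots,\ell-1$, and let $b\in B$. For $k\neq1$ the numbers $\tilde y^r_k(p(b))$ stay bounded, since all traders are bounded below and their sum is bounded. By (T3) it follows that $\tilde y^r_1(p(b))\to+\infty$. As $(a^j-b)_1=-2$, equation \eqref{eq:value} gives $p(a^j)\cdot\tilde y^r(p(b))<0$ eventually. By (T2) we then have $p(b)\cdot\tilde y^r(p(a^j))\geq0$. Using \eqref{eq:value} again and passing to the limit,
\begin{equation}
\label{eq:forced}
(b-a^j)\cdot\xi^{rj}_K\geq0\qquad\text{for all $b\in B$ and all $j$.}
\end{equation}

Suppose instead that trader $r$ owns only goods $1$ and $\ell$, and put $W=\tilde\omega^r_1+\tilde\omega^r_\ell$. The trader's wealth at $p(a^j)$ is $(1+o(1))\epsilon W$. By (T1), the trades in goods $2,\dots,\ell-1$ tend to zero, and the trade in good $1$ is at most $(1+o(1))W$ in absolute value. Hence $\lVert\xi^{rj}_K\rVert\leq W/K$.

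Now let $K\to\infty$. The vectors $\xi^{rj}_K$ have a fixed sum and are bounded below uniformly in $K$. Along a subsequence they converge to vectors $\xi^{rj}$ with
\[
\sum_r\xi^{rj}=\xi^j,\qquad\xi^{rj}_1\geq0,\qquad\xi^{rj}_k\geq-\tilde\omega^r_k\quad(2\leq k\leq\ell-1).
\]
These limits satisfy \eqref{eq:forced} for every trader, because they vanish for traders of the second kind. For $b\in B_j$ the nonnegative numbers $(b-a^j)\cdot\xi^{rj}$ add up to $(b-a^j)\cdot\xi^j=0$, so all of them are zero. By \eqref{eq:basis},
\[
\xi^{rj}=\lambda_{rj}\,\xi^j
\]
for some numbers $\lambda_{rj}$ with $\sum_r\lambda_{rj}=1$. The first coordinate shows that $\lambda_{rj}\geq0$, and the others show that $\lambda_{rj}w^j_k\leq\tilde\omega^r_k$.

Finally, suppose that $\lambda_{ri}$ and $\lambda_{rj}$ are both positive, with $i\neq j$. By \eqref{eq:square},
\[
(a^i-a^j)\cdot\xi^{rj}<0\qquad\text{and}\qquad(a^j-a^i)\cdot\xi^{ri}<0 .
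\]
For some $K$ and $\epsilon$ the same inequalities hold with $\hat y^r(a^j)$ and $\hat y^r(a^i)$ in place of the limits. By \eqref{eq:value} this contradicts (T2). So each row has at most one nonzero entry, and the stated inequality follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each numbering of the goods choose a sequence of admissible arrays converging to $(\omega^j_k)$. Let $\cR(\omega)$ be the intersection of the sets $\cO(w,K,n)$ over all numberings, all arrays of these sequences and all $K$ and $n$. It is residual by Lemma~\ref{lem:dense}.

Fix a numbering. Nonnegative $\tilde m\times m$ matrices with column sums one and at most one nonzero entry in each row form a compact set. By Lemma~\ref{lem:shares} and a passage to the limit, one of them satisfies
\begin{equation}
\label{eq:endowments}
\tilde\omega^r_k\geq\sum_j\lambda_{rj}\,\omega^j_k\qquad\text{for all $r$ and $2\leq k\leq\ell-1$.}
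\end{equation}
Each column has a nonzero entry and no row has two, which proves (a). Adding \eqref{eq:endowments} over $r$ proves (b) for goods $2,\dots,\ell-1$, and hence for all goods, since the numbering is arbitrary.

If equality holds in (b), then it holds throughout \eqref{eq:endowments}. For each pair of goods $\{k,k'\}$ choose a numbering which places both among $2,\dots,\ell-1$. For a given trader $r$ we find that $(\tilde\omega^r_k,\tilde\omega^r_{k'})$ is a nonnegative multiple of $(\omega^j_k,\omega^j_{k'})$, for some consumer $j=j(k,k')$. Since $\tilde\omega^r\neq0$, all its coordinates are positive. For three distinct goods,
\[
\frac{\tilde\omega^r_k}{\tilde\omega^r_{k'}}\cdot\frac{\tilde\omega^r_{k'}}{\tilde\omega^r_{k''}}\cdot\frac{\tilde\omega^r_{k''}}{\tilde\omega^r_k}=1,
\]
so general position forces $j(k,k')=j(k',k'')=j(k'',k)$. The consumer $j$ is therefore the same for all pairs, and we put $r$ in $G_j$. Then $\tilde\omega^r=\lambda_r\omega^j$, where $\lambda_r$ is the nonzero entry $\lambda_{rj}$ of row $r$ in any of the chosen matrices. The column sums give $\sum_{r\in G_j}\lambda_r=1$, which proves (c).
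\end{proof}

Among generic economies, total resources need not be known in advance.

\begin{corollary}
\label{cor:injective}
Let $\ell\geq4$. Consider two economies with strictly positive endowments $\omega$ and $\tilde\omega$ in general position, and with utilities in $\cR(\omega)$ and $\cR(\tilde\omega)$. If they have the same AED, then they have the same number of consumers and, up to order, the same endowments.
\end{corollary}

\begin{proof}
Apply parts (a) and (b) in both directions, and then part (c).
\end{proof}

The need for many consumers is also stable under perturbation of the AED, and cannot be ruled out on any compact set of prices.

\begin{corollary}
\label{cor:unbounded}
Let $\ell\geq4$ and $m\geq1$. The AEDs which cannot be generated by fewer than $m$ traders include a nonempty $C^0$ Whitney open subset of $\cW$. Any element of $\cW$ agrees on any given compact subset of $\oD$ with one of these AEDs.
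\end{corollary}

\begin{proof}
Take $z$ as in Theorem~\ref{thm:main}. Let $\delta$ be given by Theorem~\ref{thm:open}, reduced so that it tends to zero at $\partial\Delta$. Both theorems apply to every $z'\in\cW$ with $\norm{z'-z}<\delta$ outside a compact set.
\end{proof}

\begin{remark}
Condition (T3) is essential in Theorem~\ref{thm:main}. If $z\geq-C\one$ with $C>0$, then $z=\sum_k(z_k+C)(\bfe_k-p_k\one)$ on $\oD$, and each of these $\ell$ terms satisfies (T1) and (T2) with endowment $C\one$. Genericity is essential too. If an economy contains one Cobb-Douglas consumer with a strictly positive endowment, however small, then its AED is generated by $\ell$ consumers with equal endowments, by Theorem~\ref{thm:global}.
\end{remark}

\section{Final remarks}

The Sonnenschein-Mantel-Debreu theorem is commonly read as saying two things: that aggregate excess demand can be perturbed at will, and that it hides the individuals who generate it. For smooth economies on the open simplex the first statement survives, as Theorem~\ref{thm:open}, and it is the one needed for generic finiteness of equilibria. The second fails generically once there are four goods. It does hold in settings without (T3), such as that of Wong \cite{Wong}, which Tourky and Yannelis \cite{TY} have recently used to study what remains invisible in aggregate data.

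Theorem~\ref{thm:main} concerns identification and does not provide a method of estimation. Its genericity is topological, and it uses prices arbitrarily close to the boundary. Theorem~\ref{thm:open} shows that the use of such prices cannot be avoided.

Two questions remain open. With two goods every AED is generated by two consumers, and with four or more there is no bound; we do not know whether there is a bound with three goods. Also, for $\ell\geq3$ we have no intrinsic description of $\cZ$. By Theorem~\ref{thm:open}, any such description involves only the behaviour of a function near the boundary of the simplex.

\end{document}
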